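# Density Thresholds for Min Eq in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $d$-dimensional Min Eq, the variables are the $d$-subsets of an $n$-set and each parity equation involves the $d$-subsets of one $(d+1)$-set. Assuming $P\ne NP$, we show that the everywhere-$\delta$-dense instances have a polynomial time approximation scheme if and only if $\delta>1-1/d$. For $d=2$ there is a second threshold: the problem is equivalent to unrestricted Min Eq for $1/3<\delta\le 1/2$ (under randomized reductions losing a constant factor), and to Nearest Codeword for $\delta\le1/3$.

## 1 Introduction

Following the work of Arora, Karger and Karpinski [3] on dense instances, Bazgan and Fernandez de la Vega [4] gave approximation schemes for Min 2SAT and Min Eq. They assume only that each variable occurs in some fixed positive fraction of the constraints in which it could occur. Their theorem was extended to clauses and equations of length $k$ in [5]. Karpinski and Schudy [14] extended it to all *fragile* constraints, those for which changing any one variable of a satisfied constraint violates it. These extensions need each of the $N$ variables to occur $\Omega(N^{k-1})$ times.

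We ask how far a positive fraction remains sufficient. Min Eq has variables on vertices and equations on edges. One can also put variables on edges and equations on triangles, and so on. This is the problem of finding the nearest coboundary in a simplicial complex. See [7, 11] for the hardness of such problems on general complexes, and [8] for their use in lower bounds for semidefinite relaxations. In dimension $d\ge2$ the constraints are still fragile, but a variable can occur only $O(N^{1/d})$ times, so [5, 14] do not apply. On the complete complex, the cone argument of [12, 16] gives a constant ratio, and for additive errors such optima can be estimated by sampling [13].

We prove that the theorem of [4] on Min Eq fails in every dimension $d\ge2$ unless $P=NP$, and we find the exact density above which it holds again. The Min 2SAT half of the theorem, by contrast, extends to every dimension and every positive density. Our main tool is a *model*: a dense system of homogeneous equations whose solutions hide free bits at the vertices, so that a few further equations can express an arbitrary instance. Two algorithms then show that our models have the largest possible density, for the first threshold in every dimension and for the second in dimension two.

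## 2 Preliminaries

**Approximability.** We write $m(E,x)$ for the value of a solution $x$ of an instance $E$, and $opt$ for the minimum value. A *ptas* gives, for each fixed $\varepsilon>0$, a solution of value at most $(1+\varepsilon)opt$ in deterministic polynomial time.

**Exact reduction.** A problem $A$ *reduces exactly* to $B$ if, in polynomial time, each instance of $A$ can be mapped to an instance of $B$ with the same optimum, and each solution can be mapped back without increasing its value. This is an L-reduction which preserves all approximation ratios.

**Systems.** Variables take values in $\mathbb F_2$, and $V=\{1,\dots,n\}$ is the set of *vertices*. For a function $x$ on the $d$-subsets of $V$ and a $(d+1)$-subset $\tau$, let
$$Dx(\tau)=\sum_{\sigma\subset\tau,\ |\sigma|=d}x_\sigma .$$
A *$d$-system* is a set of equations of the form $Dx(\tau)=b$. Such an equation is *carried* by $\tau$.

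We extend functions on sets to ordered tuples, with value $0$ on tuples having a repeated entry. A *facet* of a tuple is obtained by deleting one entry. Then $Dx(\tau)$ is the sum of $x$ over the facets of $\tau$, for every tuple $\tau$. We use two standard facts:
$$DDx=0, \tag{1}$$
$$\text{if } Dg=0 \text{ and } a\in V, \text{ then } x_\sigma=g(a,\sigma) \text{ satisfies } Dx=g. \tag{2}$$
In (1) each term appears twice, and (2) is the equation $Dg(a,\tau)=0$.

**Dense Instances.** The *degree* of a $d$-set $\sigma$ is the number of $(d+1)$-sets which contain $\sigma$ and carry a constraint. An instance is *everywhere-$\delta$-dense* if every $d$-set has degree at least $\delta n$. Throughout, $d\geq 1$ and $0<\delta<1$ are fixed, and constants may depend on them.

The problems are the following.

MIN EQ$_d$
**Input:** A $d$-system.
**Solution:** An assignment $x$.
**Value:** The number of violated equations.

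MIN SAT$_d$
**Input:** A set of clauses. Each is carried by a $(d+1)$-set $\tau$ and has one literal, $x_\sigma$ or $\neg x_\sigma$, for each $d$-subset $\sigma$ of $\tau$.
**Solution:** An assignment $x$.
**Value:** The number of satisfied clauses.

NEAREST CODEWORD
**Input:** Any system of linear equations over $\mathbb F_2$.
**Solution:** An assignment.
**Value:** The number of violated equations.

Thus Min Sat$_1$ is Min 2SAT with two-literal clauses. Changing all right-hand sides exchanges satisfied and violated equations, so Min Eq$_1$ is Min Eq.

One-variable equations and repeated equations can be allowed in Min Eq, by an exact reduction. For the former, add a variable standing for $0$. For the latter, replace each copy of $z+z'=b$ by $z+w=0$ and $w+z'=b$, with a new variable $w$.

## 3 The Results

The first threshold is given by

**Theorem 1.** *If $\delta>1-1/d$, everywhere-$\delta$-dense* Min Eq$_d$ *has a ptas. If $\delta\le1-1/d$, it has none unless $P=NP$.*

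The negative part follows from a stronger statement, since Min Eq is APX-hard (see [4]).

**Theorem 2.** *Fix $d\ge2$ and $\eta>0$.*

*(a)* Min Eq *reduces exactly to* Min Eq$_d$ *with all degrees at least $\left(1-\frac1d\right)n+n^{1-\eta}$.*

*(b)* Nearest Codeword *reduces exactly to* Min Eq$_d$ *with all degrees at least $\left(1-\frac2{2d-1}\right)n+n^{1-\eta}$.*

In dimension two, the reduction in (a) can be reversed down to the density in (b).

**Theorem 3.** *Let $\delta>1/3$. Suppose that* Min Eq *on $N$ variables has a polynomial time $\varphi(N)$-approximation, with $\varphi$ nondecreasing. Then everywhere-$\delta$-dense* Min Eq$_2$ *has a randomized polynomial time $O(\varphi(n^4))$-approximation.*

For $d=2$ every density is therefore classified.

| Density | Approximability of Min Eq$_2$ |
|---|---|
| $\delta>1/2$ | ptas |
| $1/3<\delta\le1/2$ | that of Min Eq, in the sense of Theorems 2(a) and 3 |
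| $\delta\le1/3$ | that of Nearest Codeword |

Min Eq has a randomized $O(\sqrt{\log N})$-approximation [1], so the middle range has ratio $O(\sqrt{\log n})$. A recent preprint [17] shows that every constant ratio is NP-hard for Min Eq; our proofs do not use it. For Nearest Codeword, a randomized polylogarithmic ratio would give randomized quasi-polynomial algorithms for NP [2]. Unless such algorithms exist, a polylogarithmic ratio is achievable for Min Eq$_2$ exactly when $\delta>1/3$.

For clauses there is no threshold.

**Theorem 4.** *Everywhere-$\delta$-dense* Min Sat$_d$ *has a ptas for every $\delta>0$.*

**Remark.** For $d=2$, the *link* of a vertex $u$ is the graph of pairs $vw$ such that $uvw$ carries an equation. Flipping $x_{uv}$ for all $v$ in one component of the link affects no equation. Below density $1/2$ the link can be disconnected, and then $u$ hides a bit. Below $1/3$ the three pairs of a triple can have disjoint neighbourhoods, and then one added equation can involve three hidden bits. In general, $1-1/d$ is the density above which Lew's bound [15] forces the real cohomology of the vertex links to vanish in dimension $d-2$.

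Lemmas 1–3 prove Theorem 2. Lemmas 4 and 5 give the schemes of Theorems 1 and 4. A second algorithm proves Theorem 3.

## 4 The Proofs

Let $L$ be a linear system with $M$ equations. A *$d$-model* of $L$ is a $d$-system $E=B\cup P$, where the equations of the *background* $B$ have right-hand side $0$, such that:

- **(M1)** For each assignment $z$ of $L$, some $x$ satisfies $B$ and has $m(E,x)\le m(L,z)$.
- **(M2)** From each $x$ with $m(E,x)\le M$ one can compute in polynomial time a $z$ with $m(L,z)\le m(E,x)$.

If $m(E,x)>M$, every $z$ satisfies the last inequality. So a polynomial time construction of models is an exact reduction.

A model has *width* $h$ if, for each $d$-set $\sigma$, there are at most $h$ vertices $w\notin\sigma$ for which $\sigma\cup\{w\}$ carries no equation of $B$. All degrees are then at least $n-h-d$.

**Lemma 1.** *From a $d$-model of $L$ of width $h\ge1$ on $n>M+d+1$ vertices, one can construct a $(d+1)$-model of $L$ of width $h$ on $n+h$ vertices.*

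*Proof.* Add a set $Y$ of $h$ new vertices and fix $y_0\in Y$. The new background is carried by

- all $(d+2)$-sets having either no vertex or at least two vertices in $Y$;
- all sets $\tau\cup\{y\}$, where $y\in Y$ and $\tau$ carries an equation of $B$.

Each equation of $P$ is moved from its set $\tau$ to $\tau\cup\{y_0\}$, with the same right-hand side.

We check the width. A $(d+1)$-subset of $V$ can fail to extend to a background set only by a vertex of $Y$. A set $\sigma\cup\{y\}$ with $\sigma\subset V$ fails only by the vertices which fail for $\sigma$. A set with two or more vertices in $Y$ never fails.

For (M1), take $x$ from the old model. Put $x'_{\sigma\cup\{y\}}=x_\sigma$ for $\sigma\subset V$ and $y\in Y$, and put $x'=0$ elsewhere. Then $Dx'(\tau\cup\{y\})=Dx(\tau)$ for $\tau\subset V$, and $Dx'(\sigma\cup\{y,y'\})=x_\sigma+x_\sigma=0$. On all other sets $Dx'$ is a sum of zeros.

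For (M2), let $x'$ violate at most $M$ equations and put $g'=Dx'$. Suppose that $g'(\pi)=1$ for some $\pi\subset V$. For each $w\in V\setminus\pi$, identity (1) gives another facet of $\pi\cup\{w\}$ on which $g'=1$. These facets are distinct, so at least $n-d-1>M$ equations are violated, a contradiction.

Hence $g'$ vanishes inside $V$. Now (1), applied to the sets $\pi\cup\{y_0\}$, shows that $g(\tau)=g'(\tau\cup\{y_0\})$ satisfies $Dg=0$ on $V$. By (2) we compute $x$ with $Dx=g$. Each equation on $\tau$ violated by $x$ gives an equation on $\tau\cup\{y_0\}$ violated by $x'$. We conclude with (M2) for the old model. ∎

A linear system is *tripartite* if its variables form three classes of equal size, each equation has exactly one variable from each class, and no equation is repeated. We index the classes modulo 3.

**Lemma 2.** Nearest Codeword *reduces exactly to its restriction to tripartite systems.*

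*Proof.* Delete the equations $0=0$, and let $M$ equations remain. Replace each equation $z_1+\dots+z_k=b$ by the following chain, with new variables $y_0,\dots,y_k$:
$$y_0+y_0+y_0=0,\qquad y_{l-1}+z_l+y_l=0\quad(1\le l\le k),\qquad y_k+y_k+y_k=b .$$
The least number of violations in the chain is $0$ if the original equation holds, and $1$ otherwise.

Next give each variable $p$ a copy $p^i$ in class $i$, for $i=0,1,2$, and replace each equation $p+q+r=b$ by $p^0+q^1+r^2=b$. Add a variable $o^i$ to class $i$. For each $p$ and each $i\in\{0,1\}$, add $M+1$ pairs of equations
$$p^i+p^{i+1}+w=0,\qquad o^i+o^{i+1}+w=0,$$
each pair having its own new variable $w$ in class $i+2$. Equalize the classes with unused variables.

An assignment of the chains extends at no cost: make all copies equal and set the added variables to $0$. Conversely, an assignment of value at most $M$ satisfies a whole pair for each $p$ and $i$. Then $p^i+o^i$ does not depend on $i$. Setting $p=p^i+o^i+(o^0+o^1+o^2)$ gives $p+q+r=p^0+q^1+r^2$, so the value does not increase. An assignment of value above $M$ can be mapped to any assignment of the original system. ∎

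The triples of types (i) and (ii) below form a well-known example in the study of codegree conditions; see [9].

**Lemma 3.** *Let $L$ be tripartite, with $M$ equations and classes of size $N$, and let $t>M+2$. Then $L$ has a 2-model of width $2Nt-t$ on $3Nt$ vertices.*

*Proof.* Replace each variable by a *cloud* of $t$ vertices, one of which is its representative. Let $V_i$ be the union of the clouds of class $i$. The background is carried by

(i) the triples inside some $V_i$;

(ii) the triples with two vertices in $V_i$ and one in $V_{i+1}$, for some $i$;

(iii) the triples containing two vertices of one cloud.

For each equation of $L$, put in $P$ the equation with the same right-hand side on the triple of representatives.

A pair inside $V_i$ extends to a background triple by every other vertex of $V_i\cup V_{i+1}$. A pair $uv$ with $u\in V_i$ and $v\in V_{i+1}$ extends by every other vertex of $V_i$ and of the cloud of $v$. This gives the width.

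For (M1), let $z(v)$ be the value of the variable whose cloud contains $v$, and define
$$x=0 \text{ inside each } V_i,\qquad x_{uv}=z(v)\ \text{ for } u\in V_i,\ v\in V_{i+1}. \tag{3}$$
Then $Dx=0$ on types (i) and (ii). For $u\in V_i$ and $v,v'\in V_{i+1}$ we have $Dx(uvv')=z(v)+z(v')$, which settles type (iii). On a triple $uvw$ meeting all three parts, $Dx=z(u)+z(v)+z(w)$.

For (M2), let $m(E,x)\le M$. Consider a triple $\tau$ of type (i) or (ii), with at least two vertices in $V_i$. For each $w\in V_i\setminus\tau$, all facets of $\tau\cup\{w\}$ are of type (i) or (ii). If the equation on $\tau$ were violated, (1) would give at least $Nt-2>M$ violations. So all equations of these two types hold.

By (2), applied in each $V_i$, we find a function $y$ on the vertices with $x_{uv}=y_u+y_v$ inside each part. Adding $Dy$ to $x$ does not change $Dx$, and makes $x$ vanish inside the parts. The equations of type (ii) then say that $x_{uv}$, for $u\in V_i$ and $v\in V_{i+1}$, depends only on $v$. Thus $x$ has the form (3) for some function $z$ on the vertices. Its values at the representatives violate as many equations of $L$ as $x$ violates in $P$. ∎

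*Proof of Theorem 2.* (a) Let $L$ be an instance of Min Eq with $N\ge2$ variables and $M$ equations. Replace each variable by a cloud of $t>M+d+2$ vertices. Let $B$ consist of the equations $x_u+x_v=0$ inside the clouds, and let $P$ be a copy of $L$ on representatives of the clouds. This is a 1-model of width $h=Nt-t$ on $h+t$ vertices. After $d-1$ applications of Lemma 1 there are $n=dh+t$ vertices, and all degrees are at least
$$n-h-d=\Big(1-\frac1d\Big)n+\frac td-d .$$

(b) By Lemma 2 we may start from a tripartite system. Take $t>M+d+2$. The model of Lemma 3 has width $h=2Nt-t$ and $3(h+t)/2$ vertices. After $d-2$ applications of Lemma 1 there are $n=(d-\frac12)h+\frac32t$ vertices, and all degrees are at least
$$n-h-d=\Big(1-\frac2{2d-1}\Big)n+\frac{3t}{2d-1}-d .$$

In both cases $n\le2dNt$. So the surplus exceeds $n^{1-\eta}$ for some $t$ polynomial in $N+M$. ∎

We turn to the algorithms. Put $k=d+1$, fix an optimal assignment $x^*$, and let $g=Dx^*$.

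A $k$-tuple $\tau$ is *known* if it has a repeated entry or if its set carries an equation. We put $b(\tau)=0$ in the first case. In the second, $b(\tau)$ is the right-hand side of one fixed equation on that set. A tuple is *faulty* if its set carries an equation violated by $x^*$. Thus $g(\tau)=b(\tau)$ whenever $\tau$ is known and not faulty.

An assignment violates at most one equation on each set. Hence the fraction of faulty tuples in $V^k$ is
$$\alpha=k!\,opt/n^k .$$

### 1. First algorithm (density above $1-1/d$)

We first list assignments, one of which is close to an optimum, and then correct each of them. This plan is implicit in [14]. It is explicit in [6], where changes are also penalized. The list comes from exhaustive sampling in two stages, as in [4, 14], combined with the cones of [12, 16].

**Lemma 4.** *If $\delta>1-1/d$, one can compute in polynomial time a list of assignments, one of which differs from an optimal assignment in $O(opt/n)$ variables.*

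*Proof.* For $\tau=(v_1,\dots,v_k)$ and $\omega=(w_1,\dots,w_k)$, put
$$\tau_i=(w_1,\dots,w_i,v_{i+1},\dots,v_k),\qquad \pi_i=(w_1,\dots,w_i,v_i,\dots,v_k).$$
For $1\le i\le k$, the facets of $\pi_i$ are $\tau_{i-1}$, $\tau_i$ and $d$ others, which we call *sides*. The pair $(\tau,\omega)$ is a *bridge* if all $kd$ sides are known. In that case let $b(\tau,\omega)$ be the sum of $b$ over the sides. If no side of a bridge is faulty, adding the identities (1) for $\pi_1,\dots,\pi_k$ gives
$$g(\tau)=g(\omega)+b(\tau,\omega). \tag{4}$$

Fix $\tau$ and choose $w_1,\dots,w_k$ uniformly, in turn. Each side of $\pi_i$ consists of $w_i$ and a $d$-tuple already determined, so it is known with probability at least $\delta$. Hence, for every $\tau$, the pair $(\tau,\omega)$ is a bridge with probability at least
$$p=\big(1-d(1-\delta)\big)^k>0 .$$
If $\tau$ is also uniform, then each side is uniform. So a fraction at most $kd\alpha$ of all pairs have a faulty side.

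Take a constant $r$ with $(1-p)^r\le p/8$. The algorithm tries all tuples $\omega_1,\dots,\omega_r$ and all values for $g(\omega_1),\dots,g(\omega_r)$, and proceeds as follows.

1. Call $\omega$ *reached* if some $(\omega,\omega_i)$ is a bridge. Using the first such $i$, put $g_1(\omega)=g(\omega_i)+b(\omega,\omega_i)$.
2. Let $g_2(\tau)$ be the majority value of $g_1(\omega)+b(\tau,\omega)$ over the reached $\omega$ for which $(\tau,\omega)$ is a bridge. Break ties arbitrarily.
3. For each $a\in V$, list the assignment $x_\sigma=g_2(a,\sigma)$, where $\sigma$ is written in increasing order.

Consider independent uniform $\omega_i$ and the correct values $g(\omega_i)$. By Markov's inequality, each of the following holds with probability at least $3/4$:

- the fraction of unreached tuples is at most $p/2$;
- the fraction of tuples which are reached and have $g_1\neq g$ is at most $4rkd\alpha$.

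Fix a choice for which both hold. Every $\tau$ then receives at least $pn^k/2$ votes in step 2. If $g_2(\tau)\ne g(\tau)$, at least $pn^k/4$ of them are wrong. By (4), a wrong vote comes from a faulty side or from a wrong value of $g_1$. So $g_2\ne g$ on a fraction at most $(4/p)(4r+1)kd\alpha$ of the tuples.

For some $a$, only $O(\alpha n^d)=O(opt/n)$ of these tuples begin with $a$. The assignment $\sigma\mapsto g(a,\sigma)$ is optimal by (2), and the lemma follows. ∎

For $d=1$, the variables which remain to be corrected interact very little when $opt$ is small, and [4] places them greedily. For $d\ge2$ they may all contain one vertex and form a dense instance of their own. We correct them by induction on the dimension, which requires a more general setting.

Fix $0\le j<k$ and a finite alphabet containing a letter $0$. A *labelling of order $j$* gives a letter $y_\sigma$ to each $\sigma\subseteq V$ with $|\sigma|\le j$. Its *weight* is
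$$W(y)=\sum_{\sigma:\ y_\sigma\ne0}n^{k-|\sigma|}.$$
A *cost of order $j$* is a sum $F=\sum_\tau f_\tau$ over the $k$-subsets $\tau$ of $V$. Each $f_\tau$ is given by a table, takes values in $[0,1]$, and depends only on the labels of subsets of $\tau$.

**Lemma 5.** *For fixed $k$, $j$, alphabet and $0<\varepsilon\le1$, a deterministic polynomial time algorithm finds, given $F$, a labelling $x$ such that*
$$F(x)\le(1+\varepsilon)F(y)+\varepsilon W(y)\quad\text{for every labelling } y .$$

*Proof.* We use induction on $j$, for all alphabets and all $\varepsilon$. For $j=0$ there is a single label, and we try all letters.

Let $j\ge1$, and let the alphabet have $q$ letters. Put $\lambda=\varepsilon/10$ and $\ell=\lceil2^{k+1}/\lambda\rceil$. We may assume $n\ge\ell$. As in Goldreich, Goldwasser and Ron [10], we shall re-optimize one block of labels at a time against a sample.

*Blocks.* The *colour* of a $j$-set is the sum of its elements modulo $\ell$, taken in $\{1,\dots,\ell\}$. A $j$-set $\sigma\subset\tau$ *clashes in $\tau$* if another $j$-subset of $\tau$ has the same colour. Let $\tilde f_\tau$ be $f_\tau$ with the labels of the clashing sets replaced by $0$. It depends on at most one $j$-set of each colour.

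Fix $\sigma$ and write $\tau=\sigma\cup\{w_1,\dots,w_{k-j}\}$. The other set in a clash has at most $2^k$ possible positions in $\tau$. It contains some $w_i$, whose residue is then determined by the other vertices. So $\sigma$ clashes in at most $2^k(2n/\ell)n^{k-j-1}\le\lambda n^{k-j}$ sets $\tau$. It follows that $|F-\sum\tilde f_\tau|\le\lambda W$. The function $G=\sum\tilde f_\tau+\lambda W$ therefore satisfies
$$F\le G\le F+2\lambda W,\qquad \lambda W\le G. \tag{5}$$

*Re-optimization.* Let $s$ be a constant to be chosen. Take independent uniform $(k-j)$-subsets $R_{c,i}$ of $V$, for $1\le c\le\ell$ and $1\le i\le s$. Fix $y$ and define $y^0=y,y^1,\dots,y^\ell$ as follows. For a $j$-set $\sigma$ of colour $c$ and a letter $a$, let
$$H_\sigma(a,R)=\theta\,\tilde f_{\sigma\cup R}\big(y^{c-1}\text{ with }\sigma\text{ relabelled }a\big)+\lambda\,[a\ne0],\qquad \theta=\binom n{k-j}\Big/n^{k-j},$$
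where the first term is $0$ if $R$ meets $\sigma$. Let $H_\sigma(a)$ be the mean over all $R$, and $\hat H_\sigma(a)$ the mean over $R_{c,1},\dots,R_{c,s}$. We obtain $y^c$ from $y^{c-1}$ by giving each $\sigma$ of colour $c$ the first letter minimizing $\hat H_\sigma$.

No $\tilde f_\tau$ depends on two sets of colour $c$, so
$$G(y^c)-G(y^{c-1})=n^{k-j}\sum_{\sigma\text{ of colour }c}\big(H_\sigma(y^c_\sigma)-H_\sigma(y^{c-1}_\sigma)\big). \tag{6}$$

Condition on $y^{c-1}$ and fix $\sigma$. Let $a_0$ and $a_1$ be its old and new letters, and put $\Delta=\max_a|\hat H_\sigma(a)-H_\sigma(a)|$. If $a_1\ne a_0$, one of these letters is nonzero. Since $\hat H_\sigma(a_0)\ge\hat H_\sigma(a_1)$, this forces $\hat H_\sigma(a_0)\ge\lambda$. In all cases, therefore,
$$H_\sigma(a_1)-H_\sigma(a_0)\le2\Delta\,\hat H_\sigma(a_0)/\lambda .$$
Given any one sample $R_{c,i}$, a variance bound for the other samples gives
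$$\mathbf E[\Delta\mid R_{c,i}]\le q(1/s+1/\sqrt s)\le2q/\sqrt s.$$
Expanding $\hat H_\sigma(a_0)$ into its $s$ nonnegative terms, we get
$$\mathbf E\big[H_\sigma(a_1)-H_\sigma(a_0)\big]\le\frac{4q}{\lambda\sqrt s}\,H_\sigma(a_0).$$

Also $n^{k-j}\sum_\sigma H_\sigma(y_\sigma^{c-1})\le2^kG(y^{c-1})$. By (6), each round multiplies $\mathbf E\,G$ by at most $1+2^{k+2}q/(\lambda\sqrt s)$. We choose $s$ so large that
$$\mathbf E\,G(y^c)\le(1+\lambda)G(y)\qquad(0\le c\le\ell). \tag{7}$$

*Lowering the order.* We encode $y^\ell$ by a labelling $z$ of order $j-1$ over a larger alphabet of constant size. A letter is now a record, and the zero letter is the record with all fields $0$. The record $z_\rho$ has a main field containing $y_\rho$. It also has a field for each $(c,i,Q)$ with $Q\subseteq R_{c,i}$. This field contains $y^{c-1}_{\rho\cup Q}$ if $\rho\cap Q=\emptyset$ and $|\rho\cup Q|\le j$, and contains $0$ otherwise.

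Suppose that $R_{c,i}$ is disjoint from the $j$-set $\sigma$. Every labelled subset of $\sigma\cup R_{c,i}$ other than $\sigma$ has the form $\rho\cup Q$ with $\rho\subsetneq\sigma$ and $Q\subseteq R_{c,i}$. So $\hat H_\sigma$, and hence $y^\ell_\sigma$, can be computed from the records of the proper subsets of $\sigma$.

The same computation applies to arbitrary records. Together with the main fields, it defines a map $\Psi$ from labellings of order $j-1$ to labellings of order $j$. This map depends on $F$ and on the samples, but not on $y$. We have $\Psi(z)=y^\ell$, and $F\circ\Psi$ is a cost of order $j-1$.

Counting nonzero fields gives
$$W(z)\le W(y)+\sum_{c,i}\ \sum_{\sigma:\ y^{c-1}_\sigma\ne0}\ \sum_{Q\subseteq\sigma\cap R_{c,i}}n^{k-|\sigma|+|Q|},$$
where $\sigma$ now ranges over sets of size at most $j$. The sample $R_{c,i}$ is independent of $y^{c-1}$ and contains $Q$ with probability at most $(k/n)^{|Q|}$. With (5) and (7) we obtain
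$$\mathbf E\,W(z)\le K\,G(y),\qquad K=\big(1+2\ell s(k+1)^k\big)/\lambda .$$

*The algorithm.* For each of the polynomially many choices of samples, apply the induction hypothesis to $F\circ\Psi$ with error $\lambda/K\le\lambda$, and apply $\Psi$ to the result. Let $x$ be the best labelling found. For every $y$,
$$F(x)\le\mathbf E\Big[(1+\lambda)F(y^\ell)+\frac\lambda KW(z)\Big]\le\big((1+\lambda)^2+\lambda\big)G(y)\le(1+4\lambda)\big(F(y)+2\lambda W(y)\big).$$
This is at most $(1+\varepsilon)F(y)+\varepsilon W(y)$. ∎

*Proof of Theorem 1.* Only the case $\delta>1-1/d$ remains. For each $x^0$ in the list of Lemma 4, apply Lemma 5 to $F(y)=m(E,x^0+y)$. This is a cost of order $d$ over $\mathbb F_2$ which ignores the labels of smaller sets. For some $x^0$ there is a $y$ with $F(y)=opt$ and $W(y)=n\cdot O(opt/n)$. So the best assignment found has value $(1+O(\varepsilon))opt$. ∎

*Proof of Theorem 4.* Give $x^0_\sigma$ a value which makes at most half of the occurrences of this variable true. Wherever an optimal assignment differs from $x^0$, it makes at least $\delta n/2$ occurrences true. So it differs from $x^0$ in at most $2k\,opt/(\delta n)$ variables. A set carries at most $2^k$ clauses, and we apply Lemma 5 as above to $F(y)=2^{-k}m(E,x^0+y)$. ∎

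### 2. Second algorithm (dimension two, density above $1/3$)

The next lemma extracts the hidden bit of a vertex. For $\xi,\xi'\in\mathbb F_2^s$, let $\mathrm{dist}(\xi,\xi')$ be the Hamming distance from $\xi$ to the nearer of $\xi'$ and its complement.

**Lemma 6.** *Let $\gamma>0$, and consider a graph on $s\ge4$ vertices whose closed neighbourhoods all have size at least $(1/3+\gamma)s$. Let each edge $ij$ carry an equation $\xi_i+\xi_j=b_{ij}$, and let $c(\xi)$ count the violated equations. In time $2^{O(s)}$ one can find $\xi^0,\xi^1$ such that every $\xi$ is within distance $9c(\xi)/(\gamma s)$ of one of them.*

*Proof.* Let $\xi^0$ minimize $c$. Let $\xi^1$ minimize $c$ among the vectors at distance more than $s/3$ from $\xi^0$.

We use two observations. At least $\gamma s|A|$ edges leave any set $A$ with $|A|\le s/3$. Also, an edge on whose ends $\xi+\xi'$ takes different values is violated by $\xi$ or by $\xi'$.

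If $\mathrm{dist}(\xi,\xi^0)\le s/3$, these give $\gamma s\cdot\mathrm{dist}(\xi,\xi^0)\le2c(\xi)$. Otherwise $c(\xi)\ge c(\xi^1)\ge c(\xi^0)$, and the same argument applies if $\mathrm{dist}(\xi,\xi^1)\le s/3$.

In the remaining case all three distances exceed $s/3$. Divide the vertices into four classes according to $(\xi_i+\xi^0_i,\ \xi_i+\xi^1_i)$. Any two classes together have more than $s/3$ elements. So the second smallest class has size between $s/6$ and $s/3$. Each edge leaving it is violated by one of the three vectors, whence $\gamma s^2/6\le3c(\xi)$. Then $9c(\xi)/(\gamma s)\ge s/2$, and no distance exceeds $s/2$. ∎

*Proof of Theorem 3.* Write $\delta=1/3+2\gamma$. If $opt=0$ we use Gaussian elimination. If $\alpha$ exceeds a small constant $\alpha_0$, every assignment has value $O(opt)$. So we assume that $6/n^3\le\alpha\le\alpha_0$ and that $n$ is large. Let
$$s=\lceil\gamma^{-2}\ln(1/\alpha)\rceil=O(\log n).$$
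The algorithm tries every possible $s$ and keeps the best assignment found.

*Step 1: the sample.* Choose independent uniform vertices $t_1,\dots,t_s$. Let $N(u,v)$ be the set of indices $i$ such that $(u,v,t_i)$ is known. Call $(u,v)$ *rich* if $|N(u,v)|\ge(1/3+\gamma)s$.

By Hoeffding's inequality, a given pair fails to be rich with probability at most $e^{-2\gamma^2s}\le\alpha^2$. The same bound holds for $(u,t_i)$ and $(t_i,t_j)$, because the indices involved belong to $N$ automatically.

A vertex $u$ is *good* if all pairs $(u,t_i)$ are rich. A pair of distinct vertices is *good* if it is rich and both vertices are good. For small $\alpha_0$ we have $s\ge4$, $(2s+1)\alpha^2\le\alpha$ and $s^2\alpha^2+s^3\alpha\le1/10$. By the union bound and Markov's inequality, the following then hold together with probability at least $1/2$.

- **(S1)** All pairs $(t_i,t_j)$ are rich, and no triple $(t_i,t_j,t_l)$ is faulty.
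- **(S2)** Only $O(\alpha n^2)$ pairs are not good.
- **(S3)** The triple $(u,t_i,t_j)$ is faulty for $O(\alpha ns^2)$ choices of $(u,i,j)$.
- **(S4)** The triple $(u,v,t_i)$ is faulty for $O(\alpha n^2s)$ choices of $(u,v,i)$.

We assume this from now on.

*Step 2: the values on the sample.* By (S1), the numbers $a_{ij}=a_{ji}=x^*(t_i,t_j)$, $i\ne j$, satisfy
$$a_{ij}+a_{il}+a_{jl}=b(t_i,t_j,t_l)$$
whenever $i,j,l$ are distinct and the triple is known.

This system has at most $2^{3s}$ solutions. To see this, order the indices at random, and call $\{i,j\}$ *free* if no element of $N(t_i,t_j)$ precedes both $i$ and $j$. This has probability $2/|N(t_i,t_j)|\le6/s$, so some order has at most $3s$ free pairs. Every other unknown is determined by two unknowns with a smaller sum of positions.

The algorithm enumerates the solutions by linear algebra, and abandons this $s$ if there are more than $2^{3s}$. We consider the run with the correct $a_{ij}$.

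*Step 3: one bit per vertex.* For each good $u$, apply Lemma 6 to the equations
$$\xi_i+\xi_j=a_{ij}+b(u,t_i,t_j)\qquad\big(i\ne j,\ (u,t_i,t_j)\text{ known}\big),$$
and call the results $\xi^0_u,\xi^1_u$. The vector $(x^*(u,t_i))_i$ violates only equations coming from faulty triples. By Lemma 6 and (S3), there are bits $z_u^*$ and $\kappa_u$ such that
$$\xi_u^{z^*_u}(i)=x^*(u,t_i)+\kappa_u \tag{8}$$
for all but $O(\alpha ns)$ of the pairs $(u,i)$ with $u$ good.

*Step 4: the instance of Min Eq.* Introduce a variable $z_u$ for each good $u$. For each good pair $uv$ and each $i\in N(u,v)$, define the *term*
$$X^i_{uv}=\xi_u^{z_u}(i)+\xi_v^{z_v}(i)+b(u,v,t_i).$$
It is an affine function of $z_u$ and $z_v$. We form a system $\Phi$ with two kinds of equations.

(I) For each good pair $uv$ and all $i,j\in N(u,v)$, take $n$ copies of $X^i_{uv}=X^j_{uv}$.

(II) Consider an equation $Dx(uvw)=b$ of $E$ whose three pairs are good. The three sets $N$ have total size at least $(1+3\gamma)s$, so two of them share at least $\gamma s$ indices. Name the vertices so that these are $N(u,v)$ and $N(u,w)$. For each $i\in N(u,v)\cap N(u,w)$ and each $j\in N(v,w)$, take
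$$X^i_{uv}+X^i_{uw}+X^j_{vw}=b .$$

In (II) the two occurrences of $\xi_u^{z_u}(i)$ cancel. So every equation of $\Phi$ has at most two variables. After dropping the constant equations, Section 2 turns $\Phi$ into an instance of Min Eq with $O(n^3s^2)\le n^4$ variables. The assumed algorithm gives a $\varphi(n^4)$-approximate solution $z$ of $\Phi$.

For each good pair, we output as $x_{uv}$ the majority value of the terms $X^i_{uv}$ at $z$. For the other pairs we output $0$.

*The optimum of $\Phi$.* By (8) and (S4), all but $O(\alpha n^2s)$ terms satisfy
$$X^i_{uv}(z^*)=x^*_{uv}+\kappa_u+\kappa_v .$$
Each term occurs in $O(ns)$ equations. An equation containing no exceptional term can be violated by $z^*$ only if it is of kind (II) and comes from an equation violated by $x^*$. Hence
$$m(\Phi,z^*)\le O(\alpha n^3s^2)+s^2opt=O(s^2opt). \tag{9}$$

*The value of the output.* Call a term $X^i_{uv}$ *dissenting* if its value at $z$ differs from $x_{uv}$. At least $s/6$ terms of a good pair take the majority value. So each dissenting term accounts for at least $ns/6$ violated equations of kind (I), and there are at most $6m(\Phi,z)/(ns)$ dissenting terms. They occur in $O(m(\Phi,z))$ equations altogether.

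Suppose that $x$ violates an equation of $E$ whose pairs are all good. This equation has produced at least $\gamma s^2/3$ equations of kind (II). Each of them is violated by $z$ or contains a dissenting term. So there are $O(m(\Phi,z)/s^2)$ such equations of $E$.

By (S2), only $O(\alpha n^3)=O(opt)$ equations of $E$ contain a pair which is not good. With (9) we conclude that
$$m(E,x)=O\big(opt+m(\Phi,z)/s^2\big)=O\big(\varphi(n^4)\big)\,opt .$$
Independent repetitions make the failure probability as small as desired. The same applies when the algorithm for Min Eq is itself randomized. ∎

## 5 Open problems

For $d\ge3$ and $1-\frac2{2d-1}<\delta\le1-\frac1d$, we have shown that everywhere-$\delta$-dense Min Eq$_d$ is at least as hard as Min Eq, but we have no matching algorithm. Does Theorem 3 extend to this range, or does Nearest Codeword have denser models? The first case is $d=3$ with $3/5<\delta\le2/3$.

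Our instances use every $d$-set as a variable. What are the thresholds if the degree condition is imposed only on the variables which occur in some equation?

## References

1. A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev, *$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems*, Proc. of 37th STOC, 2005, 573–581.
2. S. Arora, L. Babai, J. Stern and Z. Sweedyk, *The hardness of approximate optima in lattices, codes, and systems of linear equations*, Journal of Computer and System Sciences 54 (1997), 317–331.
3. S. Arora, D. Karger and M. Karpinski, *Polynomial time approximation schemes for dense instances of NP-hard problems*, Proc. of 27th STOC, 1995, 284–293.
4. C. Bazgan and W. Fernandez de la Vega, *A polynomial time approximation scheme for dense Min 2Sat*, Proc. of FCT, 1999, LNCS 1684, 91–99.
5. C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial time approximation schemes for dense instances of minimum constraint satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.
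6. Y. Chae, C. Fan, D. Lee and E. Lee, *Min-CSPs on complete instances III: nearly optimal characterizations of approximation for symmetric CSPs*, arXiv:2611.13635, 2026.
7. C. Chen and D. Freedman, *Hardness results for homology localization*, Discrete and Computational Geometry 45 (2011), 425–448.
8. I. Dinur, Y. Filmus, P. Harsha and M. Tulsiani, *Explicit SoS lower bounds from high-dimensional expanders*, Proc. of 12th ITCS, 2021.
9. A. Georgakopoulos, J. Haslegrave and R. Montgomery, *Forcing large tight components in 3-graphs*, arXiv:1801.01074, 2018.
10. O. Goldreich, S. Goldwasser and D. Ron, *Property testing and its connection to learning and approximation*, Journal of the ACM 45 (1998), 653–750.
11. J. A. Grochow and J. Tucker-Foltz, *Computational topology and the Unique Games Conjecture*, arXiv:1803.06800, 2018.
12. M. Gromov, *Singularities, expanders and topology of maps. Part 2*, Geometric and Functional Analysis 20 (2010), 416–526.
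13. M. Karpinski and R. Markó, *On the complexity of nondeterministically testable hypergraph parameters*, arXiv:1503.07093, 2015.
14. M. Karpinski and W. Schudy, *Linear time approximation schemes for the Gale-Berlekamp game and related minimization problems*, Proc. of 41st STOC, 2009, 313–322.
15. A. Lew, *Spectral gaps, missing faces and minimal degrees*, arXiv:1807.01551, 2018.
16. R. Meshulam and N. Wallach, *Homological connectivity of random $k$-dimensional complexes*, Random Structures and Algorithms 34 (2009), 408–417.
17. OpenAI, *Constant-factor hardness of Min-UnCut*, preprint, github.com/openai/math, 2026.
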